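\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,tikz,hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{exa}[dfn]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\GH}{\mathrm{GH}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\bs}{\hfill$\blacksquare$}

\title{A gap formula for the mergegram and a short proof of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mergegram of a finite point cloud records the birth and death of every
single-linkage cluster.
Elkin and Kurlin showed that the bottleneck distance between two mergegrams is at most
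the Hausdorff distance between the clouds.
We write every birth and death as a maximum of minima of half-distances between points.
Their theorem, with its optimal constant, then follows from the triangle inequality.
The proof takes two paragraphs and relies on no earlier result.
\end{abstract}

\section{Introduction: a motivating example and overview of the proof}
\label{sec:intro}

Elkin and Kurlin \cite{EK20} summarize a point cloud by its mergegram, which has one dot
(birth, death) for each cluster of the single-linkage dendrogram.
Their main theorem \cite[Theorem~7.4]{EK20} says that this summary is stable under noise.
The obstacle to a direct proof is that noise can create and destroy clusters.
We avoid it by a formula that gives a dot to \emph{every} non-empty subset of points.
The subsets that are never clusters land on the diagonal, where they cost nothing.

\begin{exa}
\label{exa:three_points}
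Fig.~\ref{fig:three_points} compares the clouds $A=\{2,10,20\}$ and $B=\{0,12,18\}$ in $\R$,
whose Hausdorff distance is 2.
Number the points of each cloud $1,2,3$ from left to right.
The \emph{gap} of a subset is half of its distance to the remaining points.
The dot of a subset $S$ has two coordinates: the largest gap of a proper subset of $S$
(zero if $S$ is a singleton), and the largest gap of any subset of $S$.

\begin{figure}[H]
\centering
\begin{tikzpicture}[xscale=0.22,yscale=0.38]
\draw[->] (-2,0) -- (-2,7.5) node[above] {scale $s$};
\foreach \y in {0,4,5}
  \draw[help lines] (-2,\y) node[left,black] {\small\y} -- (21,\y);
\foreach \x in {2,10,20} \node[below] at (\x,0) {\x};
\draw[very thick,blue] (2,0) -- (2,4) -- (10,4) -- (10,0);
\draw[very thick,blue] (6,4) -- (6,5) -- (20,5) -- (20,0);
\draw[very thick,blue,->] (13,5) -- (13,7.5);
\end{tikzpicture}
\hspace{8mm}
\begin{tikzpicture}[xscale=0.22,yscale=0.38]
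\draw[->] (-2,0) -- (-2,7.5) node[above] {scale $s$};
\foreach \y in {0,3,6}
  \draw[help lines] (-2,\y) node[left,black] {\small\y} -- (21,\y);
\foreach \x in {0,12,18} \node[below] at (\x,0) {\x};
\draw[very thick,blue] (12,0) -- (12,3) -- (18,3) -- (18,0);
\draw[very thick,blue] (0,0) -- (0,6) -- (15,6) -- (15,3);
\draw[very thick,blue,->] (7.5,6) -- (7.5,7.5);
\end{tikzpicture}
\medskip

\begin{tabular}{l|ccccccc}
indices $S$ & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{2,3\}$ & $\{1,2,3\}$\\
\hline
gap in $A$ & 4 & 4 & 5 & 5 & 4 & 4 & $+\infty$\\
dot for $A$ & $(0,4)$ & $(0,4)$ & $(0,5)$ & $(4,5)$ & $(5,5)$ & $(5,5)$ & $(5,+\infty)$\\
\hline
gap in $B$ & 6 & 3 & 3 & 3 & 3 & 6 & $+\infty$\\
dot for $B$ & $(0,6)$ & $(0,3)$ & $(0,3)$ & $(6,6)$ & $(6,6)$ & $(3,6)$ & $(6,+\infty)$
\end{tabular}
\caption{\textbf{Top}: the dendrograms of $A$ (left) and $B$ (right).
\textbf{Bottom}: the gaps and dots from Definition~\ref{dfn:gap}.
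The off-diagonal dots in each row form the mergegram of that cloud.}
\label{fig:three_points}
\end{figure}

In passing from $A$ to $B$, the cluster $\{1,2\}$ disappears and the cluster $\{2,3\}$ appears.
Nevertheless, the two dots in every column differ by at most 2 in each coordinate.
\bs
\end{exa}

The proof for arbitrary clouds has two steps.
\smallskip

\noindent$\bullet$
Lemma~\ref{lem:formula} shows that the off-diagonal dots of subsets always form the mergegram.
\smallskip

\noindent$\bullet$
Theorem~\ref{thm:stability} deduces stability for finite clouds of any sizes in any metric space.

\section{Related work on single-linkage clustering and stability proofs}
\label{sec:review}

A \emph{cloud} means a non-empty finite subset of a metric space $(X,d)$.

\begin{dfn}[single-linkage clusters]
\label{dfn:sl}
For a cloud $A$ and a \emph{scale} $s\geq 0$, join points $p,q\in A$ by an edge whenever
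$d(p,q)\leq 2s$.
The vertex sets of the connected components of this graph are the \emph{clusters} at the scale $s$.
These partitions of $A$, taken over all $s\geq 0$, form the \emph{single-linkage dendrogram}
$\De_{SL}(A)$.
\bs
\end{dfn}

Thus $s$ is the radius of balls around the points, as in Examples~1.1, 3.6 and~5.4 of \cite{EK20}.
The threshold printed in \cite[Definition~2.1]{EK20} is $d(p,q)\leq s$, which doubles all scales.
Example~\ref{exa:sharp} gives the optimal constant for both conventions and shows that the
constant 1 in \cite[Theorem~7.4]{EK20} requires the radius.
\medskip

The original proof turns a dendrogram into a persistence module, decomposes this module into
intervals, and interleaves the modules of two close clouds.
The matching of dots then comes from the isometry theorem for persistence modules \cite{CSGO16}.
The decomposition and interleaving are worked out in \cite[Lemmas~5.6 and~5.7]{EK21} and
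\cite[section~5.5]{Elkin22}.
\medskip

The closest work, and the simplest earlier route known to us, is due to D{\l}otko, Senge and
Stefanou \cite{DSS23}.
They define mergegrams of arbitrary simplicial filtrations and prove stability in M\'emoli's
tripod distance \cite{Memoli17}, a generality that we do not pursue.
Their proof \cite[Proposition~3.21]{DSS23} combines stability on a fixed vertex set with
invariance under weak equivalences \cite[Theorem~3.15]{DSS23}.
To recover the Elkin--Kurlin theorem, one also encodes each dendrogram as a filtration by its
ultrametric and applies the stability of this ultrametric, proved by Carlsson and M\'emoli
\cite[Proposition~26]{CM10}.
\medskip

We take two ideas from this line of work: indexing both clouds by one set \cite{CM10,Memoli17},
and labelling dots by subsets in order to compare them \cite{DSS23}.
The distance from a subset to its complement is also classical, under the name \emph{split}
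\cite{DH80}.
Fluck \cite[section~3]{Fluck22} uses it to relate single linkage to tangles, and notes that
well-separated subsets are unions of components.
\medskip

Our contribution is formula~(\ref{eq:dots}) and its use for stability.
The formula is written in the given distances, so neither the ultrametric nor its stability theorem
is needed.
It allows repeated points, which replaces the invariance theorem by one sentence.
It also sends non-clusters to the diagonal, so short-lived clusters need no separate treatment.

\section{The mergegram in terms of gaps of subsets}
\label{sec:formula}

This section recalls the mergegram from \cite[Definition~3.4]{EK20} and expresses it through distances.

\begin{dfn}[mergegram $\MG$]
\label{dfn:mergegram}
A \emph{merge set} of a cloud $A$ is a subset that is a cluster at some scale.
The scales at which it is a cluster form an interval $[\text{birth},\text{death})$, where the death
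may be $+\infty$.
The \emph{mergegram} $\MG(\De_{SL}(A))$, or briefly $\MG(A)$, is the multiset with one dot
$(\text{birth},\text{death})$ per merge set.
\bs
\end{dfn}

\begin{dfn}[gaps and dots of subsets]
\label{dfn:gap}
Let $a=(a_i)_{i\in I}$ be a finite list of all points of a cloud $A$, with repetitions allowed.
The \emph{gap} of a non-empty set $T\subseteq I$ is
\[
\gap_a(T)=\min_{i\in T,\; j\in I\setminus T}\tfrac12\, d(a_i,a_j),
\qquad\text{where }\gap_a(I)=+\infty.
\]
The \emph{dot} $D_a(S)=(x_a(S),y_a(S))$ of a non-empty set $S\subseteq I$ has the coordinates
\begin{equation}
\label{eq:dots}
x_a(S)=\max_{\emptyset\neq T\subsetneq S}\gap_a(T),
\qquad
y_a(S)=\max_{\emptyset\neq T\subseteq S}\gap_a(T),
\end{equation}
where an empty maximum is 0.
So $0\leq x_a(S)\leq y_a(S)$, and the only infinite coordinate is $y_a(I)$.
\bs
\end{dfn}

\begin{lem}[gap formula]
\label{lem:formula}
For any list $a$ as above, $\MG(A)$ is the multiset of all off-diagonal dots $D_a(S)$,
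where $\emptyset\neq S\subseteq I$.
\end{lem}

\begin{proof}
Identify each cluster with the set of all indices of its points, and fix $s\geq 0$.
Since copies of one point are at distance 0, the clusters at the scale $s$ are the components of
the graph on $I$ that joins $i,j$ whenever $d(a_i,a_j)\leq 2s$.
The inequality $\gap_a(T)>s$ says that no edge leaves $T$, that is, $T$ is a union of clusters.
Hence
\begin{align*}
x_a(S)\leq s<y_a(S)
&\iff S\text{ is a union of clusters, but no non-empty }T\subsetneq S\text{ is}\\
&\iff S\text{ is a cluster at the scale }s.
\end{align*}
So $S$ is a merge set exactly when $x_a(S)<y_a(S)$, and then its birth is $x_a(S)$ and its death
is $y_a(S)$.
\end{proof}

\section{Distances and stability of the mergegram}
\label{sec:stability}

The two distances below are those used in \cite{EK20}.

\begin{dfn}[Hausdorff distance $\HD$]
\label{dfn:hausdorff}
For clouds $A,B\subseteq X$, the \emph{Hausdorff distance} $\HD(A,B)$ is the least $\de\geq 0$
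such that every point of either cloud is at distance at most $\de$ from some point of the other.
\bs
\end{dfn}

\begin{dfn}[bottleneck distance $\BD$]
\label{dfn:bottleneck}
Extend each of two finite multisets of dots by infinitely many copies of every diagonal dot
$(t,t)$, $t\in\R$.
A \emph{$\de$-matching} is a bijection between the extended multisets that changes each coordinate
by at most $\de$, where $+\infty$ may only go to $+\infty$.
The \emph{bottleneck distance} $\BD$ is the infimum of all $\de$ for which a $\de$-matching exists.
\bs
\end{dfn}

\begin{thm}[stability of the mergegram, {\cite[Theorem~7.4]{EK20}}]
\label{thm:stability}
All clouds $A,B$ in a metric space $(X,d)$ satisfy
$\BD(\MG(A),\MG(B))\leq\HD(A,B)$.
\end{thm}

\begin{proof}
Put $\de=\HD(A,B)$ and let $(a_i,b_i)$, $i\in I$, be all pairs in $A\times B$ with
$d(a_i,b_i)\leq\de$.
By Definition~\ref{dfn:hausdorff}, $a=(a_i)$ lists all points of $A$, and $b=(b_i)$ lists all
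points of $B$.
The triangle inequality gives
\begin{equation}
\label{eq:distortion}
\bigl|\tfrac12\, d(a_i,a_j)-\tfrac12\, d(b_i,b_j)\bigr|\leq\de
\qquad\text{for all }i,j\in I.
\end{equation}
If finitely many numbers each change by at most $\de$, then so do their minimum and maximum.
Hence, for every non-empty $S\subseteq I$, the dots $D_a(S)$ and $D_b(S)$ differ by at most $\de$
in each finite coordinate, while $y_a(I)=y_b(I)=+\infty$.
By Lemma~\ref{lem:formula}, these two families of dots are $\MG(A)$ and $\MG(B)$ together with
finitely many diagonal dots.
Sending $D_a(S)$ to $D_b(S)$ for every $S$, and leaving the infinitely many remaining copies of
each diagonal dot in place, is therefore a $\de$-matching.
\end{proof}

\section{Sharpness of the bound and conclusions}
\label{sec:conclusions}

\begin{exa}[the constant is optimal]
\label{exa:sharp}
For $\de>0$, the clouds $A=\{0\}$ and $B=\{-\de,\de\}$ in $\R$ have $\HD(A,B)=\de$.
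Their only infinite dots are $(0,+\infty)$ and $(\de,+\infty)$, which must be matched to each other.
So Theorem~\ref{thm:stability} is an equality here.
If edges are defined by $d(p,q)\leq s$ instead, then all dots and all bottleneck distances double.
Theorem~\ref{thm:stability} then reads $\BD\leq 2\,\HD$, and the same clouds show that the factor 2
cannot be lowered.
\bs
\end{exa}

The ambient space $X$ served only to provide two lists satisfying~(\ref{eq:distortion}).
For any non-empty finite metric spaces $A,B$, the least $\de$ for which such lists exist is the
Gromov--Hausdorff distance $\GH(A,B)$, see \cite[Theorem~7.3.25]{BBI01}.
So the same proof gives the stronger bound $\BD(\MG(A),\MG(B))\leq\GH(A,B)$, which can also be
obtained by combining \cite{DSS23} with \cite{CM10}.
\medskip

Formula~(\ref{eq:dots}) ranges over exponentially many subsets, so in practice a mergegram should
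still be computed from a Minimum Spanning Tree \cite[Algorithm~8.1]{EK20}.
The purpose of the formula is to explain stability: every birth and death is built from
half-distances by minima and maxima, and these operations cannot amplify noise.

\begin{thebibliography}{10}

\bibitem{BBI01}
D.~Burago, Y.~Burago, and S.~Ivanov.
\emph{A Course in Metric Geometry}.
American Mathematical Society, 2001.

\bibitem{CM10}
G.~Carlsson and F.~M\'emoli.
Characterization, stability and convergence of hierarchical clustering methods.
\emph{Journal of Machine Learning Research}, 11:1425--1470, 2010.

\bibitem{CSGO16}
F.~Chazal, V.~de~Silva, M.~Glisse, and S.~Oudot.
\emph{The Structure and Stability of Persistence Modules}.
Springer, 2016.

\bibitem{DH80}
M.~Delattre and P.~Hansen.
Bicriterion cluster analysis.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2(4):277--291, 1980.

\bibitem{DSS23}
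P.~D{\l}otko, J.~F.~Senge, and A.~Stefanou.
Combinatorial topological models for phylogenetic networks and the mergegram invariant.
arXiv:2305.04860, 2023.

\bibitem{Elkin22}
Y.~Elkin.
A new compressed cover tree for $k$-nearest neighbour search and the stable-under-noise mergegram
of a point cloud.
arXiv:2205.10194, 2022.

\bibitem{EK20}
Y.~Elkin and V.~Kurlin.
The mergegram of a dendrogram and its stability.
In \emph{Proceedings of MFCS 2020}, LIPIcs 170, 32:1--32:13, 2020. arXiv:2007.11278.

\bibitem{EK21}
Y.~Elkin and V.~Kurlin.
Isometry invariant shape recognition of projectively perturbed point clouds by the mergegram
extending 0D persistence.
arXiv:2111.04617, 2021.

\bibitem{Fluck22}
E.~Fluck.
Tangles and hierarchical clustering.
arXiv:2203.08731, 2022. Conference version at MFCS 2019.

\bibitem{Memoli17}
F.~M\'emoli.
A distance between filtered spaces via tripods.
arXiv:1704.03965, 2017.

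\end{thebibliography}
\end{document}
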